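# Interaction as Dreaming in Large Societies of Hebbian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ agents, each a Hopfield network of $N$ neurons that has learned the same $p=\alpha N$ random patterns and has not dreamt. They are coupled in pairs by a repulsive squared overlap of strength $\epsilon$. When $\gamma=2\epsilon K/N$ exceeds $\max(1,\alpha)$, we prove that the interaction acts on each agent as the reinforcement and removal dreaming rule, with dreaming time $t=1/(\gamma-\alpha)$ and an explicit effective temperature. At fixed inverse temperature $\beta$ this holds up to a relative entropy $O(1/\beta+\beta N/K)$ per neuron. For $\beta\gg\sqrt N$ and $K\gg\beta^2N^4$ it is asymptotically exact. In this second regime, for a suitable $\gamma$ and all loads in an interval around $\alpha=1$, every pattern is metastable for an exponentially long time. We also consider a Hebbian student coupled, with tuned strengths of both signs, to $O(N)$ Hebbian professors with weak synapses. At any fixed temperature the student can acquire any continuous spectral learning rule to any accuracy, and can thereby retain all patterns at any load $\alpha<1$. The results concern equilibrium and escape times. We do not bound the time needed to equilibrate.

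## 1. Introduction

A neural network can improve its memory by reprocessing what it has already learned. We ask whether it can obtain the same improvement from the company of other networks, none of which knows more than it does.

The Hebbian network [1] loses its memories at a load that replica theory places near $0.138$ [2]. Hopfield, Feinstein and Palmer [3] raised this limit by unlearning spurious states. Work by Dotsenko *et al.* [4] and Fachechi *et al.* [5] led to a synaptic matrix that depends on a dreaming time $t$. It interpolates between the Hebbian and pseudo-inverse [6] matrices, and its predicted capacity is close to one for long dreams.

Zanin and Caticha [7] coupled two such networks through their squared overlap and found the replica symmetric phase diagram. They observed that each agent adds a Hebbian term to the synapses of the other, so that interaction resembles an externally driven dream. They left this as an analogy, and explained why their calculation is hard to extend even to three agents. Later replica studies of a fixed number of networks show that repulsion can disentangle mixtures of patterns [8], and add dreaming to such architectures [9].

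We show that, for many repelling agents, the analogy becomes an identity. A sufficiently large and cold society of Hebbian agents generates the matrix of [5], although its Hamiltonian contains no matrix inverse and its only pattern-dependent ingredient is the Hebbian matrix. Some of these societies retain all patterns at load one. A second construction, with a student and many professors, works at fixed temperature with a number of agents linear in $N$.

Several ideas behind the proofs are known. Unlearning with thermal states was studied by Nokura [10], and its relation to Boltzmann machines by Ventura *et al.* [11]. Approximating Ising couplings by minus the inverse covariance is the mean-field inversion of [12,13], and is related to the adaptive TAP equations [14]. For the Sherrington–Kirkpatrick model at high temperature, the covariance is known rigorously to be close to a resolvent [15,16]. We need such a statement for binary patterns, with vanishing total squared error, and for coupling matrices of arbitrarily large spectral width. Proving it is our main technical step.

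## 2. Model of a society of neural networks

### 2.1 The Hamiltonian

The patterns $\xi^1,\dots,\xi^p$ are the columns of an $N\times p$ matrix $X$ of independent uniform signs, whose rows we call $x_i$. The load $\alpha=p/N$ converges to a positive limit, and conditions on $\alpha$ refer to this limit. "With high probability" (w.h.p.) refers to the patterns, as $N\to\infty$.

An isolated agent $\sigma\in\{\pm1\}^N$ with dreaming time $t$ has the Hamiltonian of [5],
$$
\mathcal H_1(t,\sigma)=-\tfrac12\sigma^TJ_t\sigma,\qquad J_t=\frac{(1+t)J}{I+tJ},\qquad J=\frac{XX^T}{N}.
$$
Our society consists of $K$ agents with $t=0$:
$$
\mathcal H=\sum_{a=1}^K\mathcal H_1(0,\sigma^a)+\frac{\epsilon}{N}\sum_{a<a'}(\sigma^a\cdot\sigma^{a'})^2,\qquad \epsilon=\frac{\gamma N}{2K}.\tag{1}
$$
The total repulsion $\gamma>0$ is fixed. For $K=2$ this is the Hamiltonian displayed in [7]. The replica calculation and phase diagrams there use the opposite, attractive, sign.

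Let $\nu$ be the Gibbs measure of (1) at inverse temperature $\beta$, with average $\langle\cdot\rangle$, and let $\nu_k$ be the marginal of $k$ agents.

### 2.2 Order parameters and retention

As in [7], the overlaps are $m^a_\mu=\xi^\mu\cdot\sigma^a/N$ and $h^{aa'}=\sigma^a\cdot\sigma^{a'}/N$. A society also has a matrix order parameter. Given the other agents, the first has law proportional to $\exp(\frac12\sigma^TW\sigma)$, where
$$
W=\beta\Big(J-\frac{2\epsilon}{N}\sum_{a\ge2}\sigma^a\sigma^{aT}\Big).
$$
We call $W$ the effective synaptic matrix. Only its off-diagonal part $W^\circ$ matters. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm, without normalization.

The capacities in [7] are borders of metastability. We use the following version of this notion, in the spirit of Newman's energy barriers [17]. Let every neuron of every agent perform heat-bath updates at rate one.

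**Definition.** An agent *retains the patterns within $\delta$* if there is $c>0$ such that the following holds w.h.p., for every $\mu$ and every $\sigma_0$ at Hamming distance at most $cN$ from $\xi^\mu$. Start the system from its Gibbs measure conditioned on this agent being in state $\sigma_0$. Then, with probability at least $1-e^{-cN}$, the agent stays within distance $\delta N$ of $\xi^\mu$ up to time $e^{cN}$.

### 2.3 Results and discussion

#### 2.3.1 A society of equals

For $\gamma>\alpha$ put
$$
t=\frac1{\gamma-\alpha},\qquad \beta_*=\frac{\gamma t^2}{1+t}.\tag{2}
$$
Let $\pi$ be the Gibbs measure of one isolated dreaming network $\mathcal H_1(t,\cdot)$ at inverse temperature $\beta_*$.

**Theorem 1.** *Let $\gamma>\max(1,\alpha)$. The following statements hold w.h.p.*

*(a) There is $c=c(\alpha,\gamma)$ such that, for all $K$ and all $0<\beta\le\sqrt N$,*
$$
\frac1N\,\mathrm{KL}(\nu_1\,\|\,\pi)\le c\Big(\frac1\beta+\frac{\beta N}{K}\Big).
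$$

*(b) If $\beta/\sqrt N\to\infty$ and $K/(\beta^2N^4)\to\infty$, then for every fixed $k$*
$$
\big\langle|W^\circ-\beta_*J_t^\circ|^2\big\rangle\to0,\qquad 
\|\nu_k-\pi^{\otimes k}\|_{TV}\to0,\qquad 
\max_\sigma\Big|\log\frac{\nu_1(\sigma)}{\pi(\sigma)}\Big|=o(N).
$$
*Moreover $\langle(m^a_\mu)^2\rangle$ and $\langle(h^{aa'})^2\rangle$, for $a\neq a'$, are $O(1/N)$.*

The matrix $\beta_*J_t^\circ$ has Frobenius norm of order $\sqrt N$, while the error in (b) tends to zero. The temperature $1/\beta_*$ felt by an agent is set by the repulsion and the load. It stays positive as the society is cooled.

The mechanism is as follows. Define
$$
\hat C=\frac1K\sum_a\sigma^a\sigma^{aT},\qquad C=\frac{I+tJ}{\gamma t},\qquad\lambda=\beta\gamma .
$$
Both matrices have unit diagonal, and completing the square gives
$$
\beta\mathcal H=\frac{K\lambda}{4}\,|\hat C-C|^2+\text{const}.\tag{3}
$$
A cold society therefore reproduces the covariance $C$ with the largest possible entropy, as a Boltzmann machine would. If the neurons were Gaussian, the required couplings would be
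$$
-C^{-1}=\beta_*J_t-\gamma tI,\tag{4}
$$
which is the dreaming matrix. The next proposition says that binary neurons give the same answer. For symmetric $A$, let $\pi_A(\sigma)\propto\exp(\frac12\sigma^TA\sigma)$ and let $\Gamma(A)$ be its covariance matrix.

**Proposition 1.** *If $\gamma>\max(1,\alpha)$, then w.h.p. $|\Gamma(-C^{-1})-C|\le N^{-1/3}$.*

#### 2.3.2 Retrieval at load one

By Theorem 1(b) the equilibrium is disordered in the sense of [7]. However, the last limit in (b) controls every state of an agent, however rare, so free energy barriers pass from the dreaming network to the society.

**Theorem 2.** *There are $\gamma>1$ and an open interval of loads containing $\alpha=1$ for which, under the scaling of Theorem 1(b), each agent of the society (1) retains the patterns within $0.02$.*

Thus identical Hebbian agents hold every pattern with overlap at least $0.96$, at about seven times the load at which an isolated one is predicted to fail. This is a collective form of the mutualism of [7].

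#### 2.3.3 A student and many professors

We now allow unequal agents. A student $S$ is coupled to $n$ groups of $K$ professors, who do not interact with one another:
$$
\mathcal H'=\mathcal H_1(0,S)+\sum_{j=1}^n\sum_{a=1}^K\Big[\frac{b_j}{\beta}\mathcal H_1(0,\sigma^{j,a})+\frac{\epsilon_j}{N}(S\cdot\sigma^{j,a})^2\Big].\tag{5}
$$
The numbers $b_j>0$ will be small, so each professor alone is a paramagnetic Hopfield network. Let $\nu_S$ be the marginal of the student at inverse temperature $\beta$.

**Theorem 3.** *Fix $\alpha,\beta>0$.*

*(a) For every continuous $f:[0,\infty)\to\mathbb R$ and every $\zeta>0$ there are $n$, $b_j>0$, $\epsilon_j\in\mathbb R$ and $\kappa$, independent of $N$ and of the patterns, such that for $K=\lceil\kappa N\rceil$, w.h.p.,*
$$
\max_S\big|\log\nu_S(S)-\tfrac12S^Tf(J)S-\mathrm{const}\big|\le\zeta N .
$$

*(b) If $\alpha<1$ and $\delta>0$, these parameters can be chosen so that the student retains the patterns within $\delta$.*

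In particular the student can be given any dreaming time and any effective temperature. In the student-professor phase of [7] the professor already retrieves. Here no professor can retrieve on its own, and the student learns from their thermal fluctuations. These are described by a second covariance estimate.

**Proposition 2.** *There is $b_0(\alpha)>0$ such that, for fixed $0<b<b_0$ and $z=1+\alpha b/(1-b)$, we have $\|\Gamma(bJ)-(zI-bJ)^{-1}\|\to0$ in probability.*

## 3. Conclusions

Interaction can do the work of dreaming. A uniform repulsion with $\gamma>\max(1,\alpha)$ selects the dreaming matrix, with the parameters (2), in the large and cold limit. Tuned couplings to linearly many professors approximate any continuous spectral rule at fixed temperature.

Some limits remain. For the society of equals at fixed temperature we have only the entropy bound of Theorem 1(a), which does not imply retention. The interval in Theorem 2 is not explicit, and the condition on $\gamma$ is not claimed to be sharp. It would also be useful to know when the dynamics reaches these equilibria quickly.

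## References

[1] J. J. Hopfield, PNAS 79, 2554 (1982).
[2] D. J. Amit, H. Gutfreund, H. Sompolinsky, Phys. Rev. Lett. 55, 1530 (1985).
[3] J. J. Hopfield, D. I. Feinstein, R. G. Palmer, Nature 304, 158 (1983).
[4] V. Dotsenko, N. Yarunin, E. Dorotheyev, J. Phys. A 24, 2419 (1991).
[5] A. Fachechi, E. Agliari, A. Barra, Neural Networks 112, 24 (2019).
[6] I. Kanter, H. Sompolinsky, Phys. Rev. A 35, 380 (1987).
[7] P. Zanin, N. Caticha, J. Stat. Mech. (2023) 043401.
[8] E. Agliari, A. Alessandrelli, A. Barra, M. S. Centonze, F. Ricci-Tersenghi, arXiv:2501.16789.
[9] A. Barra, F. Durante, A. Ladiana, M. Marra Solazzo, arXiv:2605.13721.
[10] K. Nokura, J. Phys. A 29, 3871 (1996).
[11] E. Ventura, S. Cocco, R. Monasson, F. Zamponi, arXiv:2311.09418.
[12] H. J. Kappen, F. B. Rodríguez, Neural Comput. 10, 1137 (1998).
[13] V. Sessak, R. Monasson, J. Phys. A 42, 055001 (2009).
[14] M. Opper, O. Winther, Phys. Rev. E 64, 056131 (2001).
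[15] A. El Alaoui, J. Gaitonde, arXiv:2212.02445.
[16] C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau, arXiv:2212.14476.
[17] C. M. Newman, Neural Networks 1, 223 (1988).
[18] Z. Bai, J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer (2010).
[19] R. Bauerschmidt, T. Bodineau, J. Funct. Anal. 276, 2582 (2019).
[20] M. Talagrand, Probab. Theory Relat. Fields 110, 177 (1998).
[21] M. Talagrand, Ann. Probab. 24, 1 (1996).
[22] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin, Electron. J. Probab. 19, no. 33 (2014).
[23] M. Rudelson, R. Vershynin, Commun. Pure Appl. Math. 62, 1707 (2009).

# Supplemental Material

Throughout, $L=\log N$, and $\tilde O$ hides powers of $L$. Constants, including $c>0$, depend only on the fixed parameters. We use the Marchenko–Pastur law and the fact that $\|J\|\le\Lambda:=(2+\sqrt\alpha)^2$ w.h.p. [18].

## A. Details of the covariance calculation

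### A.1 An identity and an expansion

Let $Q$ be symmetric and $w(y)\propto\exp(-\frac12y^TQy)$ on $\mathbb R^N$. Differentiating twice and summing over the cube gives
$$
\frac{\sum_\sigma\partial_i\partial_jw(\sigma)}{\sum_\sigma w(\sigma)}=M_{ij},\qquad M=Q\,\Gamma(-Q)\,Q-Q.\tag{6}
$$
In both propositions we prove that $M^\circ$ is small by a second moment calculation.

Let $g,g'\in\mathbb R^p$ have independent $\mathcal N(0,v/p)$ entries. Call $g$ *regular* if
$$
\big||g|^2-v\big|\le \frac{L^2}{\sqrt N},\qquad\max_\mu|g_\mu|\le \frac{L^2}{\sqrt N},\qquad\sum_\mu g_\mu^4\le\frac{4v^2}p .
$$
Call the pair regular if both vectors are regular and $|g\cdot g'|\le L^2/\sqrt N$. Gaussian tail bounds, together with Hoeffding's inequality for the truncated fourth powers, show that a pair fails to be regular with probability at most $e^{-cL^4}$.

Write $\mathbf g_\mu=(g_\mu,g'_\mu)$, $U=\sum_\mu\mathbf g_\mu\mathbf g_\mu^T$ and $\Delta=U-vI$. For a regular pair and $s\in\mathbb C^2$ with $|s|\le L$, the expansion of $\log\cosh$ gives
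$$
\prod_\mu\cosh(s\cdot\mathbf g_\mu)=e^{v(s_1^2+s_2^2)/2}\big[P(s)+\tilde O(N^{-3/2})\big],\tag{7}
$$
where
$$
P(s)=1+\tfrac12s^T\Delta s+\tfrac18(s^T\Delta s)^2-\tfrac1{12}\sum_\mu(s\cdot\mathbf g_\mu)^4 .
$$
The polynomial $P$ has degree at most four. Its coefficient of $s_1^4$ is
$$
P_4(g)=\tfrac18(|g|^2-v)^2-\tfrac1{12}\sum_\mu g_\mu^4 .
$$
When $s_2=0$, only the regularity of $g$ is needed.

### A.2 Reduction of Proposition 1

Put $\theta=\alpha/\gamma<1$ and $\eta=1-\theta$. Then $C=\eta I+\theta XX^T/p$ and $p/\theta=\gamma N$. Take $v=\theta$, let $u_i=x_i\cdot g$, and let $n_\eta$ be the density of $\mathcal N(0,\eta)$. The density of $\mathcal N(0,C)$ is
$$
w(y)=\mathbb E_g\prod_i n_\eta(y_i-u_i).\tag{8}
$$
Define
$$
\varphi(u)=\frac{n_\eta(1-u)+n_\eta(-1-u)}{2n_1(1)},
$$
$$
Z=\mathbb E_g\prod_i\varphi(u_i),\qquad Z_{ij}=\mathbb E_g\,\varphi'(u_i)\varphi'(u_j)\prod_{l\ne i,j}\varphi(u_l).
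$$
The functions $\varphi$ and $\varphi'$ are bounded. By (6) with $Q=C^{-1}$, we have $M_{ij}=Z_{ij}/Z$ for $i\ne j$.

Let $D=\Gamma(-C^{-1})-C$. It has zero diagonal, and $M=C^{-1}DC^{-1}$. Hence
$$
\|C\|^{-2}|D|^2\le\operatorname{tr}(MD)\le|M^\circ|\,|D|.\tag{9}
$$
It suffices to show that w.h.p. $Z\ge c$ and $\sum_{i\ne j}Z_{ij}^2\le N^{-5/6}$.

The rows of $X$ are independent, so moments factorize. For one random row $x$, with $u=x\cdot g$ and $u'=x\cdot g'$, set
$$
\Phi_1(g)=\mathbb E_x\varphi(u),\qquad\Phi_2=\mathbb E_x\varphi(u)\varphi(u'),\qquad\Psi=\mathbb E_x\varphi'(u)\varphi'(u').
$$

### A.3 One replica

Let $\tau=L/\sqrt N$ and $\ell(\rho)=\rho-1-\log\rho\ge0$. For any $g$ put
$$
r=\sum_{|g_\mu|\le\tau}g_\mu^2,\qquad\omega=\sum_{|g_\mu|>\tau}g_\mu^2,\qquad\rho=\eta+r .
$$
Note that $\eta\le\rho=O(L^2)$. Let $d_g(y)=\mathbb E_x\,n_\eta(y-x\cdot g)$.

**Lemma 1.** *Uniformly in $g$, $y$ and bounded real $s$,*
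$$
\sqrt{2\pi}\,d_g(y)\le\rho^{-1/2}\exp\big(-sy+\tfrac12s^2(\rho+\omega)+O(\tau^2)\big).
$$

*Proof.* Tilt the density $d_g$ by $e^{sy}$. The normalizing factor is
$$
e^{\eta s^2/2}\prod_\mu\cosh(sg_\mu)\le e^{s^2(\rho+\omega)/2}.
$$
The characteristic function of the tilted law has modulus
$$
e^{-\eta k^2/2}\prod_\mu\big(1-\operatorname{sech}^2(sg_\mu)\sin^2(kg_\mu)\big)^{1/2}.
$$
For $|k|\le L$, keep only the factors with $|g_\mu|\le\tau$. The modulus is then at most $\exp\{-\frac12\rho k^2[1-O(\tau^2(1+k^2))]\}$. Since $\rho\ge\eta$, this integrates to at most $\sqrt{2\pi/\rho}\,(1+O(\tau^2))$. The range $|k|>L$ contributes $O(e^{-cL^2})$. Fourier inversion bounds the tilted density, and the claim follows. ∎

**Lemma 2.** *Fix $0<\gamma'<\gamma$. For large $N$,*
$$
\mathbb E_g\exp\big[\tfrac12\gamma'N(\ell(\rho)+\omega)\big]\le N^2 .
$$
*The same holds if $g_1$ is replaced by $0$.*

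*Proof.* There is a deterministic set of $O(NL)$ numbers $s=e^{j/N}\le2/\eta$, one of which always satisfies $|\log(s\rho)|\le1/N$. For this $s$, using $1-s+\log s\le0$,
$$
\ell(\rho)=(1-s)\rho+\log s+\ell(s\rho)\le(1-s)r+\theta\log s+N^{-2}.
$$
Since $\ell\ge0$ and $\gamma N=p/\theta$, the exponent in the lemma is at most
$$
\frac p{2\theta}\Big[(1-s)r+\theta\log s+\frac{\gamma'}\gamma\omega\Big]+1 .
$$
For fixed $s$, the expectation factorizes over $\mu$. If $y$ is standard normal, then $\sqrt s\,\mathbb Ee^{(1-s)y^2/2}=1$. So each factor is at most
$$
1+\sqrt s\,\mathbb E\big[e^{\gamma'y^2/(2\gamma)};\,|y|>L\sqrt\gamma\big]\le1+e^{-cL^2}.
$$
Now sum over $s$. If $g_1$ is replaced by $0$, one factor becomes $\sqrt s=O(1)$. ∎

We have $\Phi_1=d_g(1)/n_1(1)$. Lemma 1 with $s=y=1$ gives
$$
\Phi_1\le\exp\big[\tfrac12(\ell(\rho)+\omega)+O(\tau^2)\big].
$$
Fix $1<\gamma'<\gamma$. By Lemma 2, $\mathbb E\,\Phi_1^{\gamma'N}\le e^{O(L^2)}$, and Hölder's inequality yields
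$$
\mathbb E\big[\Phi_1^{N-2};\ g\text{ not regular}\big]\le e^{-cL^4}.\tag{10}
$$
Let $\tilde Z$ and $\tilde Z_{ij}$ be the contributions of regular $g$ to $Z$ and $Z_{ij}$. Then $Z\ge\tilde Z$, and (10) gives $\mathbb E|Z_{ij}-\tilde Z_{ij}|=O(e^{-cL^4})$.

### A.4 Two replicas

Let $g$ and $g'$ be regular. Fourier inversion gives
$$
\Phi_2=\frac1{(2\pi n_1(1))^2}\int_{\mathbb R^2}\cos k_1\cos k_2\;e^{-\eta|k|^2/2}\prod_\mu\cos(k\cdot\mathbf g_\mu)\,dk.\tag{11}
$$
The formula for $\Psi$ has an extra factor $-k_1k_2$.

**Large overlaps.** We have $|\cos y-e^{-y^2/2}|=O(y^4)$ and $\sum_\mu|\mathbf g_\mu|^4=O(1/N)$. Replacing each cosine in the product by the corresponding Gaussian therefore changes (11) by $O(1/N)$. With $R=\eta I+U$ and $e_\pm=(1,\pm1)$, we obtain
$$
\Phi_2=\frac{e}{2\sqrt{\det R}}\sum_\pm\exp\big(-\tfrac12e_\pm^TR^{-1}e_\pm\big)+O(1/N).
$$
Let $y_\pm=\frac12e_\pm^TRe_\pm$, so that $y_++y_-=\operatorname{tr}R$. By Cauchy–Schwarz, $\frac12e_\pm^TR^{-1}e_\pm\ge1/y_\pm$. Also $e^{-1/y}\le y/e$ for all $y>0$. Hence
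$$
\Phi_2\le\frac{\operatorname{tr}R}{2\sqrt{\det R}}+O(1/N)\le(1-s_R^2)^{-1/2}e^{O(1/N)}.
$$
Here $s_R$ is the difference of the eigenvalues of $R$ divided by their sum.

Define $s_U$ in the same way. Since $\operatorname{tr}U=2\theta+o(1)$, we have $s_R=(\theta+o(1))s_U$. Bernoulli's inequality then gives
$$
1-s_R^2\ge(1-s_U^2)^{\theta^2+o(1)}.
$$
The $2\times2$ Wishart density is proportional to $(\det U)^{(p-3)/2}e^{-p\operatorname{tr}U/(2\theta)}$. In polar coordinates it shows that $\mathbb P(1-s_U^2\le y)=y^{(p-1)/2}$ for $0\le y\le1$. As $\gamma'N\theta^2<\theta p$, it follows that
$$
\mathbb E[\Phi_2^{\gamma'N};\ g,g'\text{ regular}]=O(1).
$$
By Hölder's inequality, regular vectors with $|g\cdot g'|>L^2/\sqrt N$ contribute $O(e^{-cL^4})$ to $\mathbb E\tilde Z^2$ and to $\mathbb E\tilde Z_{ij}^2$.

**Small overlaps.** For a regular pair, insert (7) with $s=ik$ into (11). The range $|k|>L$ costs $O(e^{-cL^2})$. Since $\eta+\theta=1$, the Gaussian factors combine to $e^{-|k|^2/2}$. The integrals that remain are
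$$
\frac1{2\pi n_1(1)}\int k^j\cos k\;e^{-k^2/2}\,dk=1,\ 0,\ 0,\ 0,\ -2\qquad\text{for }j=0,1,2,3,4 .
$$
The zero at $j=2$ is the essential cancellation. It comes from $n_1''(1)=0$.

In $\Phi_2$, only the monomials $1$, $k_1^4$ and $k_2^4$ of $P(ik)$ survive. In $\Psi$, a surviving monomial would need degree at least three in each variable, and $P$ has no such monomial. Up to errors $\tilde O(N^{-3/2})$, therefore,
$$
\Phi_1(g)=1-2P_4(g),\qquad\Phi_2=\Phi_1(g)\Phi_1(g'),\qquad\Psi=0 .\tag{12}
$$
We used $P_4=\tilde O(1/N)$ in the second relation.

**End of the proof.** For regular $g$, (12) gives $\Phi_1\le1+O(1/N)$. If also $||g|^2-\theta|\le N^{-1/2}$, an event whose probability is bounded below, then $\Phi_1\ge1-O(1/N)$. So $\mathbb E\tilde Z$ lies between two positive constants.

By (12) and the large overlap bound, $\mathbb E\tilde Z^2\le(\mathbb E\tilde Z)^2+o(1)$. Hence $Z\ge c$ w.h.p. In the same way,
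$$
\mathbb E\tilde Z_{ij}^2=\mathbb E[\Psi^2\Phi_2^{N-2};\ g,g'\text{ regular}]=\tilde O(N^{-3}).
$$
Markov's inequality and (10) give $\sum_{i\ne j}Z_{ij}^2\le N^{-5/6}$ w.h.p. With (9), this proves Proposition 1. ∎

## B. Solution of the society

We prove Theorem 1 on the event that $\|J\|\le\Lambda$ and $|D|\le N^{-1/3}$. Let $A_0=-(C^{-1})^\circ=\beta_*J_t^\circ$. Then $\pi=\pi_{A_0}$, $\|A_0\|\le2/\eta$ and $|A_0|\le\sqrt N/\eta$.

By (3), for every symmetric $A$ with zero diagonal,
$$
\frac{d\nu}{d\pi_A^{\otimes K}}\propto\exp\Big(-\frac{K\lambda}4\,\big|\hat C-C+A/\lambda\big|^2\Big).\tag{13}
$$

### B.1 Fixed temperature

Take $A=A_0$. Under $\pi^{\otimes K}$ we have $\mathbb E|\hat C-\Gamma(A_0)|^2\le N^2/K$. Bounding the normalization in (13) by Jensen's inequality,
$$
\log\frac{d\nu}{d\pi^{\otimes K}}\le\frac{K\lambda}4\Big(|D+A_0/\lambda|^2+\frac{N^2}K\Big).
$$
Relative entropy with respect to a product measure is superadditive, so
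$$
\mathrm{KL}(\nu_1\|\pi)\le\frac\lambda2|D|^2+\frac{|A_0|^2}{2\lambda}+\frac{\lambda N^2}{4K}.
$$
This proves (a).

### B.2 The self-consistent equation

Assume from now on the scaling in (b). The map $A\mapsto\Gamma(A)+A/\lambda$ is, up to an additive identity matrix, the gradient of a smooth strongly convex function on the symmetric matrices with zero diagonal. It is thus a diffeomorphism onto the symmetric matrices with unit diagonal. Let $A_1$ solve
$$
\Gamma(A_1)+A_1/\lambda=C .
$$
To compare $A_1$ with $A_0$ we need convexity that is uniform in $\lambda$. We obtain it from the decomposition into product measures used in [19].

**Lemma 3.** *If $\|A\|$ and $\|\Gamma(A)\|$ are bounded by a constant, then $\operatorname{Var}_{\pi_A}(\frac12\sigma^TE\sigma)\ge c|E|^2$ for every symmetric $E$ with zero diagonal.*

*Proof.* Let $B=A+(\|A\|+1)I$. Given $\sigma$, draw $y\sim\mathcal N(B\sigma,B)$. Given $y$, the spins are then independent with fields $y_i$. Moreover
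$$
\mathbb Ey_i^2=(B\Gamma(A)B)_{ii}+B_{ii}=O(1).
$$
The conditional variance of $\frac12\sigma^TE\sigma$ is at least that of its component of degree two in the centered spins, which is
$$
\sum_{i<j}E_{ij}^2\operatorname{sech}^2y_i\operatorname{sech}^2y_j .
$$
Now use $\operatorname{sech}^2y\ge e^{-y^2}$ and Jensen's inequality. ∎

For $0\le s\le1$ define $A_s$ by
$$
\Gamma(A_s)+A_s/\lambda=C+(1-s)(D+A_0/\lambda).
$$
This path joins $A_0$ to $A_1$. As long as $|A_s-A_0|\le1$, the equation itself bounds $\|\Gamma(A_s)\|$, so Lemma 3 applies. Differentiate in $s$ and pair the result with $\dot A_s$. This gives
$$
2c\,|\dot A_s|\le|D+A_0/\lambda|=o(1).
$$
The path therefore never leaves the unit ball around $A_0$, and
$$
|A_1-A_0|\to0,\qquad|\Gamma(A_1)-\Gamma(A_0)|=|A_1/\lambda+D|\to0.\tag{14}
$$
It follows that $\max_\sigma|\log(\pi_{A_1}/\pi)|=o(N)$ and
$$
\mathrm{KL}(\pi_{A_1}\|\pi)\le\tfrac12\operatorname{tr}\big[(A_1-A_0)(\Gamma(A_1)-\Gamma(A_0))\big]\to0 .
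$$

### B.3 Finitely many agents

Take $A=A_1$ in (13). Fix $k\ge0$, and set
$$
Y=\sum_{a>k}\big(\sigma^a\sigma^{aT}-\Gamma(A_1)\big),\qquad V=\frac{\lambda|Y|^2}{4K}.
$$
Under the product measure $\pi_{A_1}^{\otimes(K-k)}$ we have $\mathbb EV\le\lambda N^2/4$. Let $\mathbb E'$ denote this measure tilted by $e^{-V}$. Then
$$
\mathbb E'e^V=\frac1{\mathbb Ee^{-V}}\le e^{\lambda N^2/4}.\tag{15}
$$
Let $B$ be symmetric with $0<|B|\le N\sqrt K$, and put $s=|B|/(N\sqrt K)$. The arithmetic-geometric mean inequality gives
$$
\frac{\lambda|\operatorname{tr}BY|}{2K}\le sV+\frac{\lambda|B|^2}{4Ks}.
$$
By (15) and Jensen's inequality, applied with both signs of $B$,
$$
\Big|\log\mathbb E'e^{-\lambda\operatorname{tr}(BY)/2K}\Big|\le\frac{\lambda N|B|}{2\sqrt K}.
$$
Now take $B=\sum_{a\le k}(\sigma^a\sigma^{aT}-\Gamma(A_1))$, so that $|B|\le2kN$. By (13),
$$
\frac{d\nu_k}{d\pi_{A_1}^{\otimes k}}\propto e^{-\lambda|B|^2/4K}\,\mathbb E'e^{-\lambda\operatorname{tr}(BY)/2K}.
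$$
Since $\lambda N^2/\sqrt K\to0$, this density tends to one uniformly. With Section B.2 and Pinsker's inequality, this gives the second and third limits in (b). The overlap bounds follow because $\|\Gamma(A_1)\|=O(1)$.

Finally take $k=0$, for which $\mathbb E'$ is the Gibbs average. We have
$$
W^\circ=A_1-\frac\lambda KY+\frac\lambda K(\sigma^1\sigma^{1T})^\circ .
$$
By (15), $\langle|\lambda Y/K|^2\rangle\le\lambda^2N^2/K\to0$. The last term has norm at most $\lambda N/K\to0$. Together with (14), this completes the proof of Theorem 1. ∎

## C. The student and the professors

### C.1 Proof of Proposition 2

We take $b$ small in terms of $\alpha$, and in particular $b\Lambda\le1/2$. Put
$$
v=\frac{\alpha b}{1-b},\qquad z=1+v,\qquad Q=zI-bJ .
$$
Let $g$ now have independent $\mathcal N(0,b/N)$ entries, and let $u_i=x_i\cdot g$. Then
$$
e^{-y^TQy/2}=\mathbb E_g\prod_ie^{-zy_i^2/2+u_iy_i}.
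$$
By (6), $M_{ij}=Z_{ij}/Z$ for $i\neq j$. Here $Z$ and $Z_{ij}$ are defined as in Section A.2, with $\varphi$ replaced by $\cosh$ and $\varphi'$ replaced by $\psi(u)=u\cosh u-z\sinh u$. We make the same replacements in $\Phi_2$ and $\Psi$.

**A uniform bound.** Suppose that $\|J\|\le\Lambda$, allowing any real matrix $X$, and add arbitrary external fields $h_i$. The Gibbs marginal of $g$ has potential
$$
\frac{N|g|^2}{2b}-\sum_i\log\cosh(u_i+h_i),
$$
whose Hessian is at least $N/(2b)$. Given $g$, the spins are independent. The Brascamp–Lieb variance inequality then bounds the covariance of $\sigma$ in operator norm by $1+2b\Lambda\le2$, as in [19]. Integrating twice in the field gives
$$
\mathbb E_{\pi_{bJ}}e^{h\cdot\sigma}\le e^{|h|^2}.\tag{16}
$$

**Moments.** Tilting $g$ by $e^{N|g|^2/2}$ has normalization $Z_0=(1-b)^{-p/2}$ and changes its entries to $\mathcal N(0,v/p)$. Write $\tilde{\mathbb E}$ for the tilted expectation. From $\log\cosh y\ge y^2/2-y^4/12$ and Jensen's inequality we get $\mathbb EZ\ge cZ_0$. Also
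$$
1\le\Phi_2=\tfrac12\sum_\pm\prod_\mu\cosh(g_\mu\pm g'_\mu)\le e^{(|g|^2+|g'|^2)/2}\cosh(g\cdot g').
$$
If $y$ is a sum of $2N$ independent signs, then for small $b$
$$
\tilde{\mathbb E}\cosh^{2N}(g\cdot g')=\mathbb E_y(1-y^2v^2/p^2)^{-p/2}\le\mathbb E_ye^{y^2v^2/p}=O(1).
$$
It follows that $\mathbb EZ^2=O(Z_0^2)$ and, by Cauchy–Schwarz,
$$
\mathbb EZ_{ij}^2=O(Z_0^2)\,\big(\tilde{\mathbb E}(\Psi/\Phi_2)^4\big)^{1/2}.
$$

To estimate $\Psi$, write
$$
\Psi=\frac14\sum_{e\in\{\pm1\}^2}(\partial_{s_1}-ze_1)(\partial_{s_2}-ze_2)\prod_\mu\cosh(s\cdot\mathbf g_\mu)\Big|_{s=e}.
$$
Direct differentiation shows that $|\Psi|/\Phi_2=O((1+|g|^2+|g'|^2)^2)$ for all pairs. For regular pairs we insert (7), whose error term can be differentiated by Cauchy's estimates. Because $z=1+v$,
$$
\frac12\sum_{\varsigma=\pm1}(\partial_s-z\varsigma)\big(s^je^{vs^2/2}\big)\Big|_{s=\varsigma}=(j-1)\,e^{v/2}\,\mathbf 1_{j\text{ odd}} .
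$$
This vanishes for $j=0,1,2$. Again no monomial of $P$ survives, and $\Psi=\tilde O(N^{-3/2})$. Thus $\mathbb EZ_{ij}^2=Z_0^2\,\tilde O(N^{-3})$.

**Lower bound on $Z$.** We combine the second moment with concentration, following [20]. By the Paley–Zygmund inequality, $Z\ge cZ_0$ with probability bounded below.

The function $\log Z$ is convex in $X$, with gradient $(b/N)\Gamma(bJ)X$. This gradient has Frobenius norm $O(1)$ on the convex set $\{\|J\|\le\Lambda\}$. So $\log Z$ extends from this set to a convex $O(1)$-Lipschitz function of $X$. Such a function of independent signs deviates from its median by more than $y$ with probability at most $4e^{-cy^2}$ [21]. Hence $Z\ge Z_0e^{-\sqrt L}$ w.h.p., and $|M^\circ|\to0$ in probability.

**The diagonal.** Let $G=Q^{-1}$, so that $\Gamma(bJ)=G+GMG$. For small $b$ we have $\|G-I\|\le1/4$.

Outside the spectrum, the diagonal entries of the resolvent converge uniformly, in probability, to the Marchenko–Pastur transform [22]. Here the limit is the root near one of
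$$
\frac1s=z-\frac{\alpha b}{1-bs},
$$
which is $s=1$. Since $\Gamma(bJ)_{ii}=1$, we obtain
$$
\max_i\Big|\sum_jG_{ij}^2M_{jj}\Big|\to0 .
$$
Now $G_{ii}^2\ge9/16$ and $\sum_{j\ne i}G_{ij}^2\le1/16$, so $\max_j|M_{jj}|\to0$. Therefore $\|M\|\to0$, which proves Proposition 2. ∎

### C.2 Proof of Theorem 3(a)

Write $z_b=1+\alpha b/(1-b)$. The functions $x\mapsto(z_b-bx)^{-1}$, for $0<b<b_0$, span a dense subspace of $C[0,\Lambda]$. Indeed, a signed measure annihilating all of them has a Stieltjes transform that vanishes near infinity, so all its moments vanish. Choose $b_j$ and $c_j$ such that
$$
\Big|\beta x+\sum_{j=1}^n\frac{c_j}{z_{b_j}-b_jx}-f(x)\Big|\le\zeta\quad\text{on }[0,\Lambda],
$$
and set $\epsilon_j=-c_j/(2\beta\kappa)$. Summing over the professors in (5) gives
$$
\log\nu_S(S)=\text{const}+\frac\beta2S^TJS+K\sum_j\log\mathbb E_{\pi_{b_jJ}}\exp\Big(\frac{c_j}{2\kappa}\frac{(S\cdot\sigma)^2}N\Big).
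$$
By (16), the variable $S\cdot\sigma/\sqrt N$ is subgaussian, uniformly in $S$. For large $\kappa$ the last term therefore equals
$$
\tfrac12\sum_jc_j\,S^T\Gamma(b_jJ)S+O(N/\kappa).
$$
Apply Proposition 2 and take $\kappa$ large enough. ∎

## D. Barriers and escape times

Let $\mathcal S_\mu$ be the set of states at Hamming distance $\lfloor\delta N\rfloor$ from $\xi^\mu$, and let $\bar\nu$ be the marginal of the agent under study. An agent leaving the ball around $\xi^\mu$ must visit $\mathcal S_\mu$.

In the stationary process, the expected number of this agent's updates that end in $\mathcal S_\mu$ before time $T$ is $NT\bar\nu(\mathcal S_\mu)$. Conditioning on the initial state gives
$$
\mathbb P(\text{escape before }T\mid\sigma_0)\le NT\,\frac{\bar\nu(\mathcal S_\mu)}{\bar\nu(\sigma_0)}.\tag{17}
$$
It remains to show that this ratio is exponentially small.

### D.1 Proof of Theorem 2

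At $\alpha=1$, the Marchenko–Pastur law gives
$$
\frac1N\log\det C\to\int_0^4\log(\eta+\theta x)\,\frac{\sqrt{4/x-1}}{2\pi}\,dx .
$$
The right side tends to $-1$ as $\gamma\downarrow1$. Fix $\gamma\in(1,1.01)$ for which it is less than $-0.99$. By continuity, the limit remains below $-0.99$ for all $\alpha$ in an open interval around $1$. We take this interval inside $(0,\gamma)$, so that Theorem 1 applies.

Let $\bar w=(2\pi)^{N/2}w$, with $w$ as in (8), so that $\pi\propto\bar w$. Since $C\succeq\xi^\mu\xi^{\mu T}/(\gamma N)$, we have $\xi^{\mu T}C^{-1}\xi^\mu\le\gamma N$. Thus w.h.p., for all $\mu$,
$$
\bar w(\xi^\mu)\ge e^{0.495N-0.505N}=e^{-0.01N}.\tag{18}
$$

Take $\delta=0.02$. Condition on $\xi=\xi^1$ and let $\sigma\in\mathcal S_1$. Its overlap with $\xi$ is $m=0.96+O(1/N)$, and $\sqrt{1-m^2}=0.28+O(1/N)$. Averaging (8) over the other patterns gives
$$
\mathbb E\,\bar w(\sigma)=\mathbb E_g\prod_i\sqrt{2\pi}\,d_{\check g}(\sigma_i-g_1\xi_i),
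$$
where $\check g$ is $g$ with its first entry set to zero. Apply Lemma 1 at site $i$ with the bounded tilt
$$
s_i=0.6\,\xi_i+0.8\,\frac{\sigma_i-m\xi_i}{\sqrt{1-m^2}} .
$$
These tilts satisfy $\sum_is_i^2=N$ and
$$
\sum_is_i(\sigma_i-g_1\xi_i)=N(0.8-0.6g_1)+O(1).
$$
With $\rho$ and $\omega$ computed from $\check g$, the product is therefore at most
$$
\exp\big\{N\big[-0.3+0.6g_1+\tfrac12(\ell(\rho)+\omega)\big]+O(L^2)\big\}.
$$
Since $g_1$ has variance $1/(\gamma N)$, we have $\mathbb Ee^{0.6Ng_1}\le e^{0.18N}$. Lemma 2 with $\gamma'=1$ handles the other coordinates. Hence $\mathbb E\,\bar w(\sigma)\le e^{-0.12N+o(N)}$.

The set $\mathcal S_1$ has at most $e^{0.0981N}$ elements. By Markov's inequality and a union bound over the patterns, w.h.p.
$$
\sum_{\sigma\in\mathcal S_\mu}\bar w(\sigma)\le e^{-0.021N}\quad\text{for all }\mu .
$$
With (18), this gives $\pi(\mathcal S_\mu)/\pi(\xi^\mu)\le e^{-0.011N}$.

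Moving from $\xi^\mu$ to a state within distance $cN$ changes $\log\pi$ by at most $2\|A_0\|\sqrt c\,N$. By Theorem 1(b), replacing $\pi$ by $\nu_1$ costs a factor $e^{o(N)}$. For small $c$, (17) now proves Theorem 2. ∎

### D.2 Proof of Theorem 3(b)

Let $\alpha<1$. It is enough to treat small $\delta$. By [23], the smallest singular value of an $N'\times p$ matrix of independent uniform signs, with $N'\ge p$, is at most $y(\sqrt{N'}-\sqrt{p-1})$ with probability at most
$$
(c'y)^{N'-p+1}+e^{-c''N'},
$$
for absolute constants $c',c''>0$. For small $\delta$, a union bound shows that w.h.p. every submatrix of $X$ obtained by deleting $\lfloor\delta N\rfloor$ rows has smallest singular value at least $c_1\sqrt N$. In particular, the nonzero eigenvalues of $J$ are at least $c_1^2$.

Let $\Pi$ be the projection onto the orthogonal complement of the patterns. For $\sigma\in\mathcal S_\mu$, the vector $\sigma-\xi^\mu$ is supported on $\lfloor\delta N\rfloor$ sites. For every $y\in\mathbb R^p$, therefore,
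$$
|\sigma-\xi^\mu-Xy|\ge\max\big(c_1\sqrt N|y|,\ |\sigma-\xi^\mu|-\sqrt{\Lambda N}\,|y|\big)\ge c_2|\sigma-\xi^\mu| .
$$
Minimizing over $y$ gives $|\Pi\sigma|^2\ge4c_2^2\lfloor\delta N\rfloor$.

Choose a continuous $f$ with $f(0)=-2F$ and $f=0$ on $[c_1^2,\infty)$. Then $\frac12\sigma^Tf(J)\sigma=-F|\Pi\sigma|^2$. Take $F$ so large that $\sum_{\sigma\in\mathcal S_\mu}e^{-F|\Pi\sigma|^2}\le e^{-4N}$, and apply part (a) with $\zeta=1$.

If $\sigma_0$ is within distance $cN$ of $\xi^\mu$, then $|\Pi\sigma_0|^2\le4cN$. Hence
$$
\frac{\nu_S(\mathcal S_\mu)}{\nu_S(\sigma_0)}\le e^{-2N+4FcN}.
$$
For small $c$, (17) completes the proof. ∎
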